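# Size and Gap of Linear and Semidefinite Relaxations of Min-Uncut

Claude

*Autonomous unpublished manuscript*

**Abstract**

We measure a relaxation of Maxcut on weighted $n$-vertex graphs by its integrality gap for the weight of the *uncut* edges. We prove that there is an absolute constant $c>0$ such that, for all $3\le k\le n$, this gap is at least $c(\log(n/k))^c$ in three settings: after adding every valid constraint on $k$ vertices, after $k$ rounds of the Lasserre hierarchy, and for every linear or semidefinite relaxation of the cut polytope of size at most $2^k$. The constraints on $k$ vertices already give gap $O(\log(2n/k))$, so the tradeoff is determined up to its exponent. As a consequence, there are $n$-point metrics whose $k$-point subsets all embed isometrically in $\ell_1$, while the whole metric needs distortion at least $c(\log(n/k))^c$.

## 1 Introduction

A weak relaxation can be strengthened by adding valid constraints, at the price of a larger program. Fernandez de la Vega and Kenyon-Mathieu [9] asked how much this can achieve for Maxcut. They showed that the gap stays at $2-\epsilon$ under all constraints of bounded support, and under any fixed number of Sherali-Adams rounds. They singled out semidefinite lift-and-project as the main open case.

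Their lower bound was later extended to $n^{\delta(\epsilon)}$ rounds [6] and to arbitrary linear programs of weakly exponential size [16]. These arguments cannot go much further. The instances are sparse random graphs, which subexponential linear programs refute [18]. In fact, for every $\alpha>0$, $n^\alpha$ Sherali-Adams rounds beat the factor 2 on all graphs [11].

This paper considers the entire range of sizes, from polynomial to exponential. We use the Min-Uncut objective: a gap of $g$ means that the relaxation can claim a $1-\epsilon$ fraction of the weight when no cut achieves more than $1-g\epsilon$. Semidefinite programming gives gap $O(\sqrt{\log n})$ in polynomial time [1]. Unbounded gaps were known for semidefinite programs with slowly growing numbers of Sherali-Adams rounds [14, 22], and fixed constant gaps for linearly many Lasserre rounds [24]. Recently, every constant factor was shown to be NP-hard [19]. Hardness under polynomial reductions, however, does not exclude a constant gap at size $2^{n^{0.99}}$.

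Our first result is that, with all constraints on $k$ vertices, the gap lies between two fixed powers of $\log(2n/k)$. This settles, up to the exponent, the isometric case of the local-versus-global problem of Arora et al. [2]: how far from $\ell_1$ can an $n$-point metric be if all its $k$-point subsets lie in $\ell_1$? Charikar, Makarychev and Makarychev [5] proved the upper bound $O(\log(2n/k))$. Their lower bound, $\Omega(\log n/(\log k+\log\log n))$, is constant as soon as $k$ is a power of $n$.

We obtain this from our second result, which gives the same lower bound for $k$ Lasserre rounds. Our third result extends it to every linear or semidefinite relaxation of size $2^k$. Thus no relaxation does more than polynomially better than the bounded-support relaxation of comparable size. For example, size $2^{n^{0.99}}$ leaves a gap of $(\log n)^{\Omega(1)}$.

The proof runs as follows. We place a linear system on a high-dimensional expander so that it is locally solvable but globally far from solvable. We then give $m$ players short, overlapping questions about it. The vertices of our graph are threshold functions of their answers. From any cut with small uncut weight, we extract answers that can still be recovered when any one player is removed. Expansion forces these answers to come from short global lists, and the system has no such lists. Questions (apart from their location) and answers take only $m^{O(1)}$ bits, while the gap is $m^{\Omega(1)}$. This gives the logarithmic tradeoff.

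Several ingredients are borrowed. Summing random weights over many players' answers, and reading lists off a gradient, comes from the Vertex Cover reduction of [20]. Smoothing a map on a finite set in order to differentiate it goes back at least to [12]. High-dimensional expanders and Reed-Muller codes are combined for size-efficient reductions in [4], and such expanders were used in [8] to refute a conjecture aimed at subexponential algorithms for Sparsest Cut. Our third result uses the rank bound of Pelleriti and Pokutta [21], which builds on [15].

## 2 Bounded support linear constraints

Let $\mathrm{Cut}_n$ be the convex hull of the cut vectors $X=(X_{uv})$ on $n$ vertices. For weights $w\ge0$, put
$$\mathrm{uncut}_w(X)=\sum_{u<v}w_{uv}(1-X_{uv}).$$
A *relaxation* is a convex set $\mathcal R\supseteq\mathrm{Cut}_n$. Its *gap* is the least $g$ such that $\min_{\mathrm{Cut}_n}\mathrm{uncut}_w\le g\inf_{\mathcal R}\mathrm{uncut}_w$ for all $w\ge0$. Let $\mathcal K_k$ consist of the vectors whose restriction to every $k$ vertices lies in $\mathrm{Cut}_k$. Throughout, $c>0$ is a sufficiently small absolute constant.

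**Theorem 2.1.** *For $3\le k\le n$, the gap of $\mathcal K_k$ is at least $c(\log(n/k))^c$ and at most $O(\log(2n/k))$.*

**Corollary 2.1.** *For $3\le k\le n$, there is an $n$-point metric whose $k$-point subsets embed isometrically in $\ell_1$, and whose $\ell_1$ distortion is at least $c(\log(n/k))^c$.*

For $X\in\mathcal K_k$, define a semimetric on $2n$ points $u^+,u^-$ by
$$d_X(u^\pm,v^\pm)=X_{uv},\qquad d_X(u^\pm,v^\mp)=1-X_{uv},$$
where $X_{uu}=0$. Any $k$ of these points embed isometrically in $\ell_1$, since their distances are separation probabilities of a random cut. The following rounding argument is standard.

**Lemma 2.1.** *If $d_X$ embeds in $\ell_1$ with distortion $\kappa$, then for every $w\ge0$ some cut has uncut weight at most $2\kappa\,\mathrm{uncut}_w(X)$.*

*Proof.* Let $d_X\le d\le\kappa d_X$, where $d$ is a nonnegative combination of cut semimetrics. Sample sets independently, with probabilities proportional to their coefficients. Give $u$ the sign $s$ if the first set separating $u^+$ from $u^-$ contains $u^s$.

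For an edge $uv$, consider the first set that separates $u^+$ from $u^-$ or $v^+$ from $v^-$. It gives $u$ and $v$ opposite signs unless it separates $u^+$ from $v^-$ or $u^-$ from $v^+$. So the edge is uncut with probability at most
$$\frac{d(u^+,v^-)+d(u^-,v^+)}{d(u^+,u^-)}\le2\kappa(1-X_{uv}).\qquad\square$$

*Proof of Theorem 2.1 and Corollary 2.1.* By the upper bound of [5] quoted in the introduction, every $d_X$ has distortion $O(\log(2n/k))$. Lemma 2.1 gives the upper bound on the gap. The lower bound follows from Theorem 3.1 below.

For the corollary we may assume $k\le n/2$. Apply the lower bound on $\lfloor n/2\rfloor$ vertices. By Lemma 2.1, some $d_X$ has distortion at least half the gap. Merge points at distance zero, and attach pendant points to one fixed point until there are $n$ points. $\square$

## 3 Lift-and-project semidefinite constraints

### 3.1 The Lasserre hierarchy

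Write a cut as $F\in\{\pm1\}^n$. A solution at round $k$ is a linear functional $\tilde E$ on functions of $F$ of degree at most $2k$, such that $\tilde E1=1$ and $\tilde Ef^2\ge0$ whenever $\deg f\le k$. The relaxation consists of the vectors $X_{uv}=\tilde E(1-F_uF_v)/2$.

A nonnegative function of $k$ variables is a square of degree at most $2k$. Hence $\tilde E$ induces consistent distributions on all $k$-sets, and the relaxation is contained in $\mathcal K_k$.

**Theorem 3.1.** *For $3\le k\le n$, the gap after $k$ Lasserre rounds is at least $c(\log(n/k))^c$.*

### 3.2 A linear system

We use two published results. Appendix A derives these forms from the original statements.

**Lemma 3.1** (Kaufman and Oppenheim [13]). *For $M\ge2$ and $0<\lambda<1$, there are $D\le\Delta\le(M/\lambda)^{O(M^3)}$ with the following property. Every interval $[y,\Delta y]$ with $y\ge1$ contains an integer $N$ for which there are disjoint $N$-sets $V_1,\dots,V_{2M}$ and a set $\Omega\subseteq\prod_iV_i$ such that, for uniform $\sigma\in\Omega$:*

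1. *Each vertex occurs in at most $\Delta$ tuples.*
2. *The pair $(\sigma_{2t-1},\sigma_{2t})$ is a uniform edge of a $D$-regular bipartite graph $H_t$.*
3. *For $i\ne j$, conditioned on any values of any other coordinates, every function of $\sigma_i$ has correlation at most $\lambda$ with every function of $\sigma_j$.*

**Lemma 3.2** (Arora and Sudan [3]). *There is an absolute integer $a$ with the following property. Let $\delta\le1/2$, and let $\mathbb F$ be a field with $q\ge(\nu/\delta)^a$ elements. Every $f:\mathbb F^\nu\to\mathbb F$ has a set $\mathcal Q(f)$ of at most $\delta^{-a}$ polynomials of total degree at most $\nu$ such that the following holds. Assign to each line any univariate polynomial of degree at most $\nu$, and choose a random point $z$ on a random line. With probability at most $\delta$, the line's polynomial takes the value $f(z)$ at $z$ while no member of $\mathcal Q(f)$ does.*

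Let $m$ be a large integer. Call a quantity *moderate* if it is at most $\exp(m^{O(1)})$, with an absolute implied constant. Set
$$\xi=m^{-10},\quad p=m^{-14},\quad M=mp^{-5},\quad L_1=m^22^{3mM},\quad\tau=\frac{\xi}{ML_1},$$
$$L_2=2L_1\tau^{-M},\qquad\delta=\frac{\xi}{m^2L_2},\qquad L_3=L_2\delta^{-a}.$$
Apply Lemma 3.1 with $\lambda$ satisfying
$$8M^2\lambda\le\tau^M,\qquad32\lambda(\log_2\Delta+3)L_3\le\xi.$$
We can take $1/\lambda$ moderate, and then $\Delta$ is moderate. Assume $N\ge8D/\lambda$. Property 3, applied to the endpoints of one edge, gives $1/D\le\lambda+1/N\le2\lambda$.

Let $K=2^\nu$ be the least power of two that is at least $4\lambda D$. Let $q$ be a moderate power of two exceeding
$$D,\qquad(\nu/\delta)^a,\qquad2m^2\nu L_3/\xi,\qquad2^{2/\xi}L_3^4.$$

**Definition 1.** Each vertex $v$ has an unknown $x_v$, which is a multilinear polynomial in $\nu$ variables over $\mathbb F=\mathbb F_q$. Assign to the $D$ edges $e$ at $v$ distinct points $\alpha_{v,e}$ on the curve $y\mapsto(y,y^2,y^4,\dots,y^{2^{\nu-1}})$. Each edge $e=uv$ of each $H_t$ carries the equation
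$$x_u(\alpha_{u,e})+x_v(\alpha_{v,e})=b_e.$$
Write the system as $\mathsf Ax=b$. Call $b$ *sound* if the following holds for every choice of at most $L_3$ polynomials of total degree at most $\nu$ at each vertex: in each $H_t$, less than a $\xi$ fraction of the equations can be satisfied by polynomials chosen at their endpoints.

A real function of $x$ has *degree at most $r$* if it is a sum of functions each involving at most $r$ unknowns $x_v$. Put $r=\lfloor\lambda N/(4D)\rfloor$.

**Lemma 3.3.**

1. *A sound $b$ exists. If $b$ is sound, so is every $b+\mathsf Ax$.*
2. *For uniform $x$, any $\lfloor\lambda N/2\rfloor$ coordinates of $\mathsf Ax$ are uniform and independent.*
3. *For every $b$, there is a linear functional $\tilde E$ on functions of degree at most $r$ with $\tilde E1=1$. It satisfies $\tilde Ef^2\ge0$ whenever $f$ has degree at most $r/2$, and it gives value 1 to the indicator of each equation.*

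*Proof.* See Appendix B.

### 3.3 A game with short answers

**Definition 2.** A *configuration* $\Gamma$ is sampled as follows. Choose $\sigma\in\Omega$ uniformly. For each *slot* $t\in[M]$, let $e=uv$ be the edge $(\sigma_{2t-1},\sigma_{2t})$. Choose a uniform affine map $\pi_u:\mathbb F^2\to\mathbb F^\nu$ with $\pi_u(0)=\alpha_{u,e}$, and an independent uniform $w_u\in\mathbb F^2\setminus\{0\}$. Do the same for $v$. The slot has three *cells*:

- the main cell $(e,\pi_u,\pi_v)$, answered by two bivariate polynomials $R_u,R_v$ of degree at most $\nu$;
- the first point cell $(u,\pi_u(w_u))$, answered by $y_u\in\mathbb F$;
- the second point cell $(v,\pi_v(w_v))$, answered by $y_v\in\mathbb F$.

The answers are *accepted* if
$$R_u(0)+R_v(0)=b_e,\qquad R_u(w_u)=y_u,\qquad R_v(w_v)=y_v.$$
Finally, each of $m$ players *holds* each cell independently with probability $p$. The *question* of a player is the list of cells it holds, with their slot numbers.

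A player's answer gives a value to each cell it holds and leaves the others blank. These answers lie in a common alphabet $\Sigma$ of moderate size. Let $\mathcal A_\Gamma\subseteq\Sigma^m$ be the set of answer tuples obtained from accepted answers to all $3M$ cells. Every $x$ gives answers, namely $R_u=x_u\circ\pi_u$ and $y_u=x_u(\pi_u(w_u))$. They lie in $\mathcal A_\Gamma$ if $x$ satisfies the $M$ equations of $\Gamma$.

A slot *fits* a tuple $(j_0,\dots,j_4)$ of distinct players if the holders of its three cells are exactly $\{j_0\}$, $\{j_1,j_2\}$ and $\{j_3,j_4\}$. This has probability between $p^5/2$ and $p^5$. Call $\Gamma$ *complete* if every such tuple has a fitting slot. This fails with probability at most $m^5e^{-m/2}$.

A *strategy* gives, for each $S\subseteq[m]$ with $1\le|S|\le4$, a list $\mathcal L_S\subseteq([m]\setminus S)\times\Sigma$. The list has size at most $m^2$ and depends only on the questions of the players outside $S$. Given $A\in\Sigma^m$, say that $j$ *survives* $S$ if $(j,A_j)\in\mathcal L_S$. The strategy *wins* $\Gamma$ if there are $A\in\mathcal A_\Gamma$ and a slot fitting some $(j_0,\dots,j_4)$ such that:

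- **(W1)** $j_0$ survives $\{j_1,j_2,j_3,j_4\}$, $j_1$ survives $\{j_0,j_3,j_4\}$, and $j_3$ survives $\{j_0,j_1,j_2\}$.
- **(W2)** For every $i\in[m]$, at least one of $j_1,j_2$ and at least one of $j_3,j_4$ survive $\{i\}$.

**Proposition 3.1.** *If $b$ is sound, every strategy wins with probability at most $9m^{-4}$.*

*Proof.* Fix a slot $t$ and a tuple, and condition on the slot fitting the tuple. We show that they witness a win with conditional probability at most $9\xi$. The union bound then gives $m^5Mp^5\cdot9\xi=9m^{-4}$.

In Steps 1 and 2 we also condition on the first point cell $(u,z)$ of slot $t$. Let $\zeta_s$ be the data of slot $s$, excluding its holders. For $s=t$, we also exclude $(u,z)$. Let $Y_S$ be the set of answers to this cell that occur in $\mathcal L_S$. Then $|Y_S|\le m^2$, and a winning answer $y_u$ lies in $Y_{\{j_0,j_3,j_4\}}$ and in every $Y_{\{i\}}$.

**1. Any one slot can be forgotten.** For $s\ne t$, let $Y'_s$ be the union of $Y_{\{1\}}$ over all choices of holders in which slot $t$ fits and nobody holds a cell of slot $s$. Let $Y'_t$ be the union of $Y_{\{j_0,j_3,j_4\}}$ over all choices of holders in which slot $t$ fits. Each $Y'_s$ has size at most $L_1$, and depends neither on the holders nor on $\zeta_s$.

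Fix $\zeta$. For each $y$ missing from some $Y'_s$ with $s\ne t$, fix such an index $s(y)$. Suppose such a $y$ lies in every $Y_{\{i\}}$. Then some player $i$ holds a cell of slot $s(y)$, since otherwise $y\in Y'_{s(y)}$. But $Y_{\{i\}}$ is independent of what player $i$ holds. Summing over $i$ and over $y\in Y_{\{i\}}$ bounds the probability of this event by $m\cdot m^2\cdot3p\le\xi$.

So, outside an event of probability $\xi$, every winning $y_u$ lies in $\bigcap_sY'_s$.

**2. All slots can be forgotten together.** Let $E_s$ be conditional expectation given all of $\zeta$ except $\zeta_s$, and let $E$ be expectation.

**Lemma 3.4.** *As operators on $L^2$, $\|E_1\cdots E_M-E\|\le4M^2\lambda$.*

The proof is in Appendix C. For each $y$, let $Z_y=\{\zeta:y\in\bigcap_sY'_s\}$. An *$s$-fibre* is obtained by fixing all coordinates except $\zeta_s$. As long as $Z_y$ has positive conditional probability less than $\tau$ in some fibre, delete that fibre from $Z_y$.

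An $s$-fibre is deleted for at most $L_1$ values of $y$, and at most once for each. The total measure deleted is therefore at most $ML_1\tau=\xi$.

Suppose the remaining set $Z$ has measure $\mu>0$. Then $E_s1_Z\ge\tau1_Z$ for every $s$, so
$$\tau^M\mu\le\langle1_Z,E_1\cdots E_M1_Z\rangle\le\mu^2+4M^2\lambda\mu.$$
Hence $\mu\ge\tau^M/2$. Since $\sum_y\Pr(Z_y)\le L_1$, at most $L_2$ values of $y$ have a nonempty remaining set. They form a list $\mathcal Y(u,z)$.

Outside an event of probability $2\xi$, every winning $y_u$ lies in $\mathcal Y(u,z)$. The same argument applies to the second point cell.

**3. The lists come from polynomials.** For each $u$, cover the lists $\mathcal Y(u,\cdot)$ by $L_2$ functions $f:\mathbb F^\nu\to\mathbb F$. Let $\mathcal Q_u$ be the union of their sets $\mathcal Q(f)$, so that $|\mathcal Q_u|\le L_3$.

By (W1), a winning $R_u$ is one of at most $m^2$ candidates occurring in $\mathcal L_{\{j_1,j_2,j_3,j_4\}}$. This list does not see the point cells of slot $t$. Hence $w_u$ is independent of $u$, $\pi_u$ and the candidates.

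Sample $w_u$ as a uniform point on the line through the two vectors of a uniform basis of $\mathbb F^2$. The image of that line under $\pi_u$ is a uniform line, and each candidate restricts to a polynomial on it. By averaging, Lemma 3.2 also applies to such randomized assignments of polynomials to lines. So, outside an event of probability $m^2L_2\delta=\xi$, every candidate $R$ with $R(w_u)\in\mathcal Y(u,\pi_u(w_u))$ agrees at $w_u$ with $Q\circ\pi_u$ for some $Q\in\mathcal Q_u$.

Distinct polynomials of degree at most $\nu$ agree at $w_u$ with probability at most $2\nu/q$. Outside a further event of probability $2m^2L_3\nu/q\le\xi$, we therefore have $R=Q\circ\pi_u$.

Argue in the same way for $v$. Outside events of total probability $8\xi$, a win implies that the equation of $e$ is satisfied by members of $\mathcal Q_u$ and $\mathcal Q_v$. Since $e$ is uniform in $H_t$ and $b$ is sound, this has probability less than $\xi$. $\square$

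### 3.4 The graph

From now on, $\Gamma$ is conditioned on being complete.

Choose unit vectors $\phi(A)\in\mathbb R^d$, for $A\in\Sigma$, whose pairwise inner products have absolute value at most $m^{-3}$. Normalized random sign vectors achieve this with $d=O(m^6\log|\Sigma|)=m^{O(1)}$.

Let $\omega=(\theta,g)$, where $\theta$ is uniform in $[-1,1]^m$ and $g=(g_1,\dots,g_m)$ is standard Gaussian in $(\mathbb R^d)^m$. For $A\in\Sigma^m$, put
$$W_\omega(A)=\frac1{\sqrt m}\sum_{j=1}^m\max(\theta_j,0)\,\psi\big(\langle g_j,\phi(A_j)\rangle\big),\qquad\psi(y)=\frac y{1+y^2}.$$
The function $\psi$ is odd, with $|\psi|,|\psi'|\le1$. Let $h=m^{-1/2}$. By the Berry-Esseen theorem, there is an absolute constant $B_0$ such that, for every $A$,
$$\Pr(|W_\omega(A)|\le h)\le B_0h.\tag{3.1}$$
Write $\omega^S$ for $\omega$ with $\theta_j$ replaced by $-1$ for $j\in S$.

**Definition 3.** Let $\chi_\Gamma(\omega,U)$ be the table $A\mapsto\mathrm{sign}(W_\omega(A)+U)$ on $\mathcal A_\Gamma$. For each $\Gamma$, there is one $\pm1$ variable for each such table without zero entries. Sample $\Gamma$ and $\omega$, and independent uniform $U,U'\in[-h,h]$. Generate the following constraints.

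1. For each distinct value $y\in(-h,h)$ of $W_\omega$ on $\mathcal A_\Gamma$, an equality of weight $\sqrt m$ between the tables $\chi_\Gamma(\omega,\cdot)$ just below and just above $-y$.
2. For each $S$ with $1\le|S|\le4$, an equality of weight $\sqrt m$ between $\chi_\Gamma(\omega^S,U)$ and $\chi_{\Gamma'}(\omega^S,U)$. Here $\Gamma'$ is a random complete configuration with the same questions as $\Gamma$ outside $S$.
3. An inequality of weight $\sqrt m$ between $\chi_\Gamma((\theta,g),U)$ and $\chi_\Gamma((\theta,-g),U')$.

The *cost* of an assignment is the expected weight of the constraints it violates.

**Proposition 3.2.** *If $m$ is sufficiently large and $b$ is sound, every assignment has cost greater than $C=m^{1/100}$.*

*Proof.* Suppose $F$ has cost at most $C$. We construct a strategy that contradicts Proposition 3.1.

**1. The constraints bound a gradient.** Put $F_\Gamma(\omega)=E_U\,F(\chi_\Gamma(\omega,U))$. This is a Lipschitz function with values in $[-1,1]$. Let $\Lambda=\Lambda_\Gamma(\omega)$ be the weight of the violated constraints of type 1, so that $E\Lambda\le C$.

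Near almost every $\omega$, the order of the values $W_\omega(A)$ and $\pm h$, including ties, is constant. There, $F_\Gamma$ is an affine function of the distinct values $y\in(-h,h)$. The coefficient of $y$ is $\pm\sqrt m$ if its constraint is violated, and zero otherwise. Consequently, for almost every $\omega$, every $i$, and every direction $H\in(\mathbb R^d)^m$ in the variable $g$,
$$|\partial_{\theta_i}F_\Gamma|\le\frac\Lambda{\sqrt m},\qquad|\partial_HF_\Gamma|\le\frac\Lambda{\sqrt m}\max_{A\in\mathcal A_\Gamma}\sum_j|\langle H_j,\phi(A_j)\rangle|.\tag{3.2}$$
In particular, $\|\nabla F_\Gamma\|\le2\Lambda$. It will matter that the single quantity $\Lambda$ controls all directions at once.

Put $F^S(\omega)=E_{\Gamma'}F_{\Gamma'}(\omega^S)$. This dep[]ends only on the questions and parameters of the players outside $S$. The constraints of type 2 show that
$$\Lambda'=\sqrt m\sum_S|F_\Gamma(\omega^S)-F^S(\omega)|\quad\text{satisfies}\quad E\Lambda'\le2C.$$
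The constraint of type 3 fails with probability at most $C/\sqrt m\le1/4$. Therefore $E\,F_\Gamma(\theta,g)F_\Gamma(\theta,-g)\le-1/2$, which implies $E_{\Gamma,\theta}\mathrm{Var}_gF_\Gamma\ge1/2$.

**2. Smoothing produces many large answers.** Let $s=1/(100C)$ and $\rho=\cos s$. Define a Markov operator $T$ that replaces $g$ by $\rho g+(\sin s)g'$, with $g'$ an independent Gaussian, and resamples each $\theta_j$ independently with probability $1-\rho$.

Write each $\theta_j$ as a 1-Lipschitz function of a Gaussian variable. Let $O_\rho$ be the Ornstein-Uhlenbeck operator in all the Gaussian variables. Both operators are diagonal in the Hermite basis, and each eigenvalue of $T$ lies between the corresponding eigenvalue of $O_\rho$ and 1. Hence
$$E(F_\Gamma-TF_\Gamma)^2\le E(F_\Gamma-O_\rho F_\Gamma)^2\le2E|F_\Gamma-O_\rho F_\Gamma|\le2s\,E\|\nabla F_\Gamma\|\le\tfrac1{25}.$$
The third inequality follows by integrating the gradient along a rotation of angle $s$ between two independent Gaussian vectors.

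It follows that $E\,\mathrm{Var}_gTF_\Gamma\ge1/5$. By the Gaussian Poincaré inequality, $G=\nabla_gTF_\Gamma$ satisfies $E\|G\|^2\ge1/5$. Put also $G^S=\nabla_gTF^S$.

For bounded $f$ we have $\nabla_gTf(\omega)=\cot s\cdot E[f(\omega')g']$, where $\omega'$ is the noisy copy of $\omega$. Thus $\|G\|,\|G^S\|\le1/s$. Truncating a one-dimensional projection of $g'$ at $\sqrt{2\ln m}$ also gives, for $|f|\le2$,
$$\|\nabla_gTf\|\le s^{-1}\big(\sqrt{2\ln m}\;T|f|+2/m\big).\tag{3.3}$$

We have $\Pr(\|G\|^2\ge1/10)\ge s^2/10$. Call $(\Gamma,\omega)$ *good* if
$$\|G\|^2\ge1/10\quad\text{and}\quad T(\Lambda+\Lambda')\le60C/s^2.$$
By Markov's inequality, this has probability at least $s^2/20$. Fix a good pair, ignoring null sets, and put $\beta=s^2/(1200C)=\Theta(C^{-3})$.

Apply (3.2) under $T$, with the fixed direction $H=G(\omega)$. Since $\partial_HTF_\Gamma(\omega)=\|G\|^2$, we obtain a tuple $A\in\mathcal A_\Gamma$ with
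$$\sum_j|\langle G_j,\phi(A_j)\rangle|\ge2\beta\sqrt m.$$
Let $J$ be the set of $j$ whose term is at least $\beta/\sqrt m$. These terms sum to at least $\beta\sqrt m$, and by Cauchy-Schwarz to at most $\sqrt{|J|}/s$. Hence
$$|J|\ge\beta^2s^2m=\Omega(m/C^8).\tag{3.4}$$

**3. Removing players destroys few of these answers.** Starting from any parameter value, move the coordinates $\theta_i$ with $i\in S$, one at a time, to independent uniform points of $[-1,0]$. This has the same effect on $W$ as passing to $\omega^S$.

By (3.2), the expected absolute change of $F_\Gamma$ at step $l$ is at most $2^l/\sqrt m$ times the average of $\Lambda$ over the first $l$ of these coordinates. The operator $T$ resamples all $l$ coordinates with probability $(1-\rho)^l$, and $1-\rho=\Theta(C^{-2})$. So at a good pair, simultaneously for all $S$,
$$T|F_\Gamma-F^S|\le\frac1{\sqrt m}\Big(T\Lambda'+\sum_{l=1}^4\frac{2^l\,T\Lambda}{(1-\rho)^l}\Big)=O\Big(\frac{C^{11}}{\sqrt m}\Big).$$
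By (3.3), $\|G-G^S\|=O\big(C^{12}\sqrt{(\log m)/m}\big)$. Define
$$\mathcal L_S=\{(j,A'):|\langle G^S_j,\phi(A')\rangle|\ge\beta/(2\sqrt m)\}.$$
No player of $S$ occurs in this list, because $G^S_j=0$ for $j\in S$.

The list has at most $m^2$ members at every $\omega$. Indeed, place each $\phi(A')$ in its block $j$. Any $m^2+1$ of these vectors have a Gram matrix of norm at most 2. If all were in the list, we would get $m^2\beta^2/(4m)\le2/s^2$, which is false for large $m$.

The number of $j\in J$ that do not survive $S$ is at most
$$4m\|G-G^S\|^2/\beta^2=O(C^{30}\log m).$$
By (3.4), this is a fraction $\eta=O(C^{38}(\log m)/m)$ of $J$.

Choose $j_0,\dots,j_4$ independently and uniformly in $J$. The probability that two of them coincide, or that (W1) or (W2) fails, is at most
$$10/|J|+3\eta+2m\eta^2=o(1).$$
So some tuple of distinct players satisfies both conditions. Since $\Gamma$ is complete, a slot fits it.

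**4. The lists form a strategy.** Draw an independent pair $(\theta_j,g_j)$ for each player $j$ and each possible question. Every $\Gamma$ then receives an $\omega$ with the correct distribution, and $\mathcal L_S$ becomes a function of the questions outside $S$. Give empty lists to question tuples that occur in no complete configuration.

For some outcome of the draw, this strategy wins at least an $s^2/20$ fraction of the complete configurations, measured by probability. It therefore wins with probability $\Omega(m^{-1/50})$, contradicting Proposition 3.1. $\square$

We now convert the constraints into a weighted graph, whose vertex set does not depend on $b$.

Fix the signs of the $\theta_j$ and clear the positive denominators. The entries of a table are then the signs of at most $|\Sigma|^m$ polynomials of degree $O(m)$ in $m^{O(1)}$ variables. By Warren's theorem [25], $l\ge v$ polynomials of degree $d'$ in $v$ variables have at most $(O(d'l/v))^v$ strict sign patterns. So each $\Gamma$ has moderately many tables. The number of configurations is $N$ times a moderate quantity.

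Create a vertex for every configuration, every possible value of its $M$ right-hand sides, and every resulting table. Give each vertex $u$ a twin $\bar u$. For a given $b$, use the vertices whose right-hand sides agree with $b$. Represent an inequality by an edge, and an equality between $u$ and $v$ by the two edges $u\bar u$ and $\bar uv$. Each edge receives the expected weight of its constraint. Discard loops, and call the resulting weights $w_b$.

For each $x$, define a cut $F^x$. A vertex receives the entry of its table at the answers of $x$, or $+1$ if those answers are outside the table's domain. Its twin receives the opposite sign.

**Proposition 3.3.** *There is $B=\exp(m^{A_0})$, with $A_0$ absolute, such that for large $m$ we have $B\ge\max(\Delta,8D/\lambda,2M)$, the graph has at most $BN$ vertices, and the following hold.*

1. *If $b$ is sound, every cut has uncut weight at least $C/2$.*
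2. *The sign of each vertex under $F^x$ involves at most $2M$ unknowns.*
3. *We have $\mathrm{uncut}_{w_b}(F^x)=E_\Gamma\,\mathrm{cost}_\Gamma(x,b)$, with $0\le\mathrm{cost}_\Gamma\le B$. Each $\mathrm{cost}_\Gamma$ depends only on the unknowns and right-hand sides of a fixed set of equations, involving at most $B$ unknowns and $B$ bits of $b$. It is at most $2B_0$ if $x$ satisfies those equations.*

*Proof.* A loop of type 3 requires $|W_\omega(A)|\le h$ for every $A\in\mathcal A_\Gamma$. This set is nonempty, so by (3.1) the discarded loops weigh at most $B_0$. Proposition 3.2 gives part 1. Part 2 holds by construction.

In a complete configuration, every player holds a cell. Each $\Gamma'$ in a constraint of type 2 therefore shares a vertex of $\sigma$ with $\Gamma$, and there are moderately many such $\Gamma'$. Take their equations together with those of $\Gamma$.

If $x$ satisfies these equations, no constraint of type 2 fails. At most one constraint of type 1 fails, and only when $|W_\omega|\le h$ at the answers of $x$. The constraint of type 3 can fail only in the same event. Now apply (3.1). The total weight generated by $\Gamma$ is moderate. $\square$

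*Proof of Theorem 3.1.* Gaps are at least 1, so we may assume that $n/k$ exceeds a large constant. Take the largest $m$ with $B^{10}\le n/k$. Then
$$C=\Omega\big((\log(n/k))^{1/(100A_0)}\big).$$
Choose $N\in[n/B^2,n/B]$ by Lemma 3.1, and add isolated vertices until there are $n$. We have
$$r\ge\lambda N/(8D)\ge n/B^3\ge kB^7.\tag{3.5}$$

Take a sound $b$, and substitute $F=F^x$ into the functional of Lemma 3.3. A polynomial of degree $k$ in $F$ has degree at most $2Mk\le r/2$ in $x$. So we obtain a solution at round $k$.

On any $B$ unknowns, $\tilde E$ is a true expectation, supported on the solutions of the equations among them. By Proposition 3.3, our solution has uncut weight at most $2B_0$, while every cut has uncut weight at least $C/2$. $\square$

## 4 Arbitrary linear and semidefinite constraints

A relaxation has *size* at most $s$ if it is an affine image of a polyhedron defined by $s$ inequalities, or of an affine section of the cone of positive semidefinite $s\times s$ matrices. Equations are free. As usual, the relaxation is fixed, and the input weights enter only through the objective.

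**Theorem 4.1.** *For $3\le k\le n$, every relaxation of $\mathrm{Cut}_n$ of size at most $2^k$ has gap at least $c(\log(n/k))^c$. If $k\ge24\log_2(2n)$, some linear relaxation of size at most $2^k$ has gap $O(\log(2n/k))$.*

We use the following consequence of Main Theorem 1 of Pelleriti and Pokutta [21].

**Theorem 4.2.** *There are absolute constants $c_1,c_2>0$ with the following property. Let $\mathbf u_x$ and $\mathbf v_y$ be binary strings that are each $2d$-wise uniform when $x$ and $y$ are uniform. Let $\mathsf M_{xy}=P_y(\mathbf u_x)\in[0,1]$, where each $P_y$ is a polynomial of degree at most $d$. Obtain $\mathbf v'_y$ from $\mathbf v_y$ by flipping each bit independently with probability $(1-\rho^2)/2$, where $0<\rho<1$. If $E\,P_y(\mathbf v'_y)\le-\epsilon<0$, then*
$$\epsilon\exp\big(c_1d(1-\rho)^{3/2}\big)\le c_2\,(\mathrm{rank}_{\rm psd}\mathsf M)^2.$$

*Proof of Theorem 4.1.* Choose $m$, $N$ and a sound $b$ as in the proof of Theorem 3.1. Suppose a relaxation of size $2^k$ has gap at most $C/(4B_0+4)$. Every $b+\mathsf Ax$ is sound, so the relaxation certifies $\mathrm{uncut}_{w_{b+\mathsf Ax}}\ge2B_0+2$.

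Write right-hand sides in binary, using a basis of $\mathbb F$ over $\mathbb F_2$. Put
$$\mathbf u_x=b+\mathsf Ax,\qquad\mathbf v_y=\mathsf Ay,\qquad P_y(b')=\frac{\mathrm{uncut}_{w_{b'}}(F^y)-2B_0-2}{B}.$$
The matrix $\mathsf M$ is a rescaled submatrix of the slack matrix, with entries in $[0,1]$. By the factorization theorem for linear and semidefinite formulations [21, Theorem 2.4], its positive semidefinite rank is at most $2^k+1$.

By Lemma 3.3, both strings are $2r$-wise uniform. By Proposition 3.3 and (3.5), each $P_y$ has degree at most $B\le r$.

Take $1-\rho=B^{-2}$. The assignment $y$ solves the system with right-hand side $\mathbf v_y$. For each $\Gamma$, the noise changes a relevant bit with probability at most $1/B$. The expected uncut weight is therefore at most $2B_0+1$, and we may take $\epsilon=1/B$. Theorem 4.2, with $d=r$, gives
$$B^{-1}\exp(c_1kB^4)\le c_2(2^k+1)^2.$$
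This is false for large $m$.

For the upper bound, describe $\mathcal K_{k'}$ using one nonnegative variable for each cut of each $k'$-set. This has size at most $(2en/k')^{k'}$. For $k'=\lfloor k/(8\log_2(2n/k))\rfloor\ge3$, the size is at most $2^k$. Theorem 2.1 bounds the gap by $O(\log(2n/k'))=O(\log(2n/k))$. $\square$

## 5 Conclusion

For Min-Uncut, general linear and semidefinite relaxations improve on bounded-support constraints by at most a power of the gap. In particular, a bounded gap requires size $2^{\Omega(n)}$.

We have not determined the exponent. Ours is small, and by [1] the exponent for the Lasserre hierarchy cannot exceed $1/2$. Also, our instances have a very small fraction of uncut weight, so they give no new bound on the multiplicative ratio for the weight of the cut. We leave open whether a relaxation of size $2^{n^{0.99}}$ can beat the Goemans-Williamson ratio by a constant.

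## A Proofs of Lemmas 3.1 and 3.2

*Lemma 3.1.* Put $l=2M$. Take a prime $p_0>l^2$ and an integer $s>l$. In $SL_l(\mathbb F_{p_0}[y]/y^s)$, let $K_i$ be generated by the elementary matrices $e_{j,j+1}(a+by)$ with $j\ne i$, where indices are cyclic.

It is proved in [13] that the coset complex of these subgroups is $l$-partite, with top faces $(gK_1,\dots,gK_l)$. It is also proved there that the walk on the graph of every link has second eigenvalue at most $1/(\sqrt{p_0}-l)$.

The subgroups are cyclically conjugate. They and their intersections have orders independent of $s$ and at most $p_0^{l^3}$. This gives properties 1 and 2. Increasing $s$ by one multiplies $N$ by $p_0^{l^2-1}$, which gives the stated range of sizes.

For property 3, test the walk on a link with a function supported on parts $i$ and $j$, having mean zero and unit variance on each. This bounds their correlation by $l$ times the second eigenvalue. A prime $p_0=\Theta(l^2/\lambda^2)$ suffices. $\square$

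*Lemma 3.2.* The theorem of [3] gives an absolute integer $a_0$ with the following property. If $q\ge(\nu/\delta)^{a_0}$ and some assignment of polynomials to lines agrees with $f$ with probability at least $\delta$, then $f$ agrees with a polynomial of total degree at most $\nu$ on a $\delta^{a_0}$ fraction of the points. Take $a=2a_0+6$.

Let $\mathcal Q(f)$ consist of the polynomials of degree at most $\nu$ whose agreement with $f$ is at least $\delta^{a_0}/2$. Any two agree on at most a $\nu/q$ fraction of the points. Inclusion-exclusion gives $|\mathcal Q(f)|\le4\delta^{-a_0}$.

At every point where some member of $\mathcal Q(f)$ agrees with $f$, replace $f(z)$ by $z_1^{\nu+1}$. The new function has agreement less than $\delta^{a_0}/2+(\nu+1)/q\le\delta^{a_0}$ with every polynomial of degree at most $\nu$. So every assignment to lines agrees with it with probability less than $\delta$. This bounds the event in the lemma. $\square$

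## B Proof of Lemma 3.3

*Part 1.* Only the restrictions of the listed polynomials to the curve matter, and there are at most $q^{\nu K}$ such restrictions. In one graph $H_t$, the number of choices of lists is therefore at most
$$q^{2N\nu KL_3}\le q^{\xi ND/2}.$$
Here we used $K\le8\lambda D$ and $\nu\le\log_2\Delta+3$.

For fixed lists and uniform $b$, at least $\xi ND$ equations are satisfiable with probability at most $2^{ND}(L_3^2/q)^{\xi ND}$. By the choice of $q$, the union bound is less than 1. Choose the right-hand side separately for each $t$. Translating the lists by $x$ shows that $b+\mathsf Ax$ is sound too.

*Part 2.* For a vector $y$ indexed by the equations, let $|y|$ be the size of its support, and let $\ell_y(x)=\langle y,\mathsf Ax\rangle$. For a linear form $\ell$, let $|\ell|$ be the number of unknowns it involves. We claim that
$$|y|\le\lambda N/2\quad\Longrightarrow\quad|y|\le D|\ell_y|.\tag{B.1}$$
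The graphs $H_t$ are disjoint, so it suffices to treat one of them.

Let $S$ be the set of endpoints of the support of $y$. Then $|S|\le\lambda N$, and the expander mixing lemma gives $|y|\le\lambda D|S|$. Hence at most $2|y|/K\le|S|/2$ vertices of $S$ meet more than $K$ edges of the support.

On the curve, multilinear polynomials restrict to all univariate polynomials of degree less than $K$. Their evaluations at $K$ or fewer distinct points are thus linearly independent. So every other vertex of $S$ occurs in $\ell_y$, and $|\ell_y|\ge|S|/2\ge|y|/D$. This proves (B.1). In particular, any $\lfloor\lambda N/2\rfloor$ rows of $\mathsf A$ are linearly independent.

*Part 3.* We follow [10, 17]. The characters $(-1)^{\mathrm{Tr}\,\ell(x)}$ with $|\ell|\le r$ form a basis of the functions of degree at most $r$. Define
$$\tilde E(-1)^{\mathrm{Tr}\,\ell}=\begin{cases}(-1)^{\mathrm{Tr}\langle y,b\rangle}&\text{if }\ell=\ell_y\text{ with }|y|\le Dr,\\0&\text{otherwise.}\end{cases}$$
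The vector $y$ is unique by (B.1).

On forms with $|\ell|\le r/2$, write $\ell\sim\ell'$ if $\ell+\ell'=\ell_y$ for some $|y|\le Dr$. This relation is transitive. Indeed, the sum of two witnesses has support at most $2Dr\le\lambda N/2$, and (B.1) reduces this bound to $Dr$.

The signs are multiplicative, so the moment matrix is block diagonal with blocks of the form $\mathbf s\mathbf s^T$. It is therefore positive semidefinite. Finally, the indicator of equation $e$ is the average of $(-1)^{\mathrm{Tr}(\ell_y(x)+\langle y,b\rangle)}$ over the vectors $y$ supported on $e$. Each term receives value 1. $\square$

## C Proof of Lemma 3.4

Condition on the vertex $u$. For a set $I$ of the remaining coordinates of $\sigma$, let $\Pi_I$ be conditional expectation given $\sigma_I$. As in [7],
$$\|\Pi_I\Pi_J-\Pi_{I\cap J}\|\le|I\setminus J|\,|J\setminus I|\,\lambda.\tag{C.1}$$
We prove this by induction on $|I\setminus J|\,|J\setminus I|$. The value 0 is trivial, and the value 1 is property 3 of Lemma 3.1.

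Otherwise, taking adjoints if necessary, assume $|I\setminus J|\ge2$. Remove one element of $I\setminus J$ from $I$ to obtain $I'$. Then $\Pi_I\Pi_J=\Pi_I\Pi_{I'\cup J}\Pi_J$. Apply the induction hypothesis first to $(I,I'\cup J)$ and then to $(I',J)$. The two errors sum to the bound in (C.1).

Now complete each $w_v$ to a basis $(w_v,w'_v)$ by a fixed rule. Describe $\pi_v$ by the triple $w_v,\pi_v(w_v),\pi_v(w'_v)$. These three variables are uniform, mutually independent, and independent of $\sigma$. Conditioning on the point $z$ fixes just one of them.

Each $E_s$ is therefore a tensor product. One factor averages the remaining auxiliary variables of slot $s$. The other is $\Pi_{I_s}$, where $I_s$ omits the at most two unconditioned coordinates of $\sigma$ in that slot. The first factors multiply to the full average of the auxiliary variables. By (C.1), applied $M$ times with error at most $4M\lambda$ each time, the second factors multiply to within $4M^2\lambda$ of $\Pi_\emptyset$. $\square$
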